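\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathrm P}
\newcommand{\QQ}{\mathrm Q}
\newcommand{\MM}{\mathbf M}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\oK}{\overline K}
\newcommand{\hK}{\widehat K}
\newcommand{\ophi}{\overline\phi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kernel Spectral Clustering\\ with Quasi-Polynomially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giulini's spectral clustering algorithm raises the normalized Gaussian kernel of $n$ i.i.d.\ points of a Hilbert space to a large power $m$. We determine how its sampling error depends on $m$. If the degree function is at least $a<1/2$ on the support, the uniform error is at most
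\[
n^{-1/2}\exp\Bigl(\sqrt{\log(1/a-1)\,\log m}\,\Bigr),
\]
up to a fixed power of $1/a$. There is no assumption on dimension, smoothness or spectral gaps. We show that this rate, including the constant in the exponential, is minimax optimal. The number of iterations can therefore grow faster than any power of $n$, the threshold being $\log m\approx(\log n)^2/(4\log(1/a-1))$. We also prove the conjectured convergence of the ideal kernel to the indicator function of the clusters, outside a discrete set of scales at which it can fail.
\end{abstract}

\section{Introduction}

Spectral clustering divides a data set into groups by means of the spectrum of a matrix of similarities. In the method of Ng, Jordan and Weiss \cite{NJW}, the points are represented by the leading eigenvectors of the normalized Gaussian affinity matrix, and the number of eigenvectors is given in advance. Giulini \cite{Giulini} proposed to use instead the $m$-th power of this matrix, rescaled to have unit diagonal. As in the diffusion maps of Coifman and Lafon \cite{CL}, the power damps the small eigenvalues, and the number of clusters can be read from the resulting representation. The power has to be large. It is $1648$ for a sample of $900$ points in the first experiment of \cite{Giulini}, and about $30\,000$ in the second.

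The main convergence result of \cite{Giulini} (Proposition 8, combined with Propositions 10 and 11 and Corollary 12) compares the empirical iterated kernel with its ideal counterpart. Under a kurtosis assumption, it gives a uniform error of order $mn^{-1/3}\exp(O(mn^{-1/3}))$. The rate $n^{-1/2}$ is announced there for a modified estimator that uses sample splitting. Convergence at the rate $n^{-1/2}$ of the normalized operator and of its spectral data goes back to von Luxburg, Belkin and Bousquet \cite{vLBB} and to Rosasco, Belkin and De Vito \cite{RBD}; see \cite{SWY,ZXS} for the embedding by eigenvectors. Combining the Hilbert space concentration technique of \cite{RBD} with the telescoping argument of \cite{Giulini} gives an error of order $m/\sqrt n$. This is still uninformative when $m$ exceeds $\sqrt n$.

More is known under geometric assumptions. On a smooth connected manifold, Dunson, Wu and Wu \cite{DWW} reconstruct the heat kernel in the uniform norm, and Cheng and Wu \cite{CW} approximate the heat semigroup by powers of the transition matrix, for diffusion times up to order $\log^2n$. Divol \cite{Divol} bounds the relative error on eigenvalues at a fixed bandwidth, for compactly supported kernels, under a doubling condition and a coarse Poincar\'e inequality. These assumptions make the support connected at the scale of the kernel, so they exclude well separated clusters. Maggioni and Murphy \cite{MM} do treat separated clusters. They describe the times at which the diffusion on a given data set reveals them, which is a different question from the size of the sampling error.

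We keep the setting and the estimator of \cite{Giulini}. Our only quantitative assumption is a lower bound $a\le1/2$ on the degree function, on which the uniform bound of \cite{Giulini} also depends. Writing $r=\sqrt{\log(1/a-1)}$, we prove that the uniform error is at most
\[
a^{-C}\,\frac{\exp\bigl(r\sqrt{\log m}\,\bigr)}{\sqrt n},
\]
where $C$ is a numerical constant. The dependence on $m$ is thus smaller than every positive power of $m$. It stops altogether once $m$ is large enough for the underlying Markov chain to cross the widest gap in the support. We then show that no estimator has a better rate. For fixed $a$, the two bounds agree up to a constant factor, with no logarithmic loss. We have not optimized $C$, and the value given by the proof is large, so our results concern large numbers of iterations.

The rate has a geometric explanation. Take the bandwidth as the unit of length. In $m$ steps the chain crosses gaps of width about $R=\sqrt{\log m}$. The bound on the degree prevents a point from standing out of its cluster by more than $r$. A point that stands out by $r$ towards another cluster is about $e^{2rR}$ times more likely to jump to it than a typical point. The crossing rate is therefore estimated from an effective sample of size at least $ne^{-2rR}$.

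We also settle a conjecture of \cite{Giulini} and \cite{Catoni} on the limit of the ideal kernel as the bandwidth goes to zero. It was supported there by experiments and by the theory of finite Markov chains with rare transitions.

Section~\ref{sec:ideal} presents the ideal algorithm and its limit. Section~\ref{sec:emp} contains the upper and lower bounds for the empirical algorithm. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{The Ideal Algorithm}\label{sec:ideal}

Let $\PP$ be a probability distribution with compact support $\X$ in a separable real Hilbert space $E\ne\{0\}$. Uniform norms are taken over $\X$ or $\X^2$. For $\beta>0$ let
\[
K(x,y)=\exp\bigl(-\beta\|x-y\|^2\bigr)=\langle\phi(x),\phi(y)\rangle,
\qquad
\mu(x)=\int K(x,z)\dd\PP(z),
\]
where $\phi:E\to\mathcal H$ is the feature map of $K$. We call $\mu$ the degree function.

\subsection{The Iterated Kernel}

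The ideal algorithm of \cite{Giulini} has four steps.
\begin{enumerate}
\item Normalize the kernel: $\oK_1(x,y)=\mu(x)^{-1/2}K(x,y)\mu(y)^{-1/2}$.
\item Iterate it: $\oK_{m+1}(x,y)=\int\oK_m(x,z)\oK_1(z,y)\dd\PP(z)$.
\item Rescale it: $K_m(x,y)=\oK_{2m}(x,x)^{-1/2}\,\oK_{2m}(x,y)\,\oK_{2m}(y,y)^{-1/2}$.
\item Form the clusters by thresholding $K_m$.
\end{enumerate}

Following \cite{Giulini}, we describe these kernels in two ways. In the feature space, put
\[
\psi=\int\phi\dd\PP,\qquad \ophi=\mu^{-1/2}\phi,\qquad
\GG u=\int\langle u,\ophi(z)\rangle\,\ophi(z)\dd\PP(z).
\]
On $\X$, consider the Markov operator $\MM$, the measure $\QQ$ and the transition densities $p_m$ given by
\[
\MM f(x)=\frac1{\mu(x)}\int K(x,z)f(z)\dd\PP(z),\qquad
\mathrm d\QQ=\mu\dd\PP,\qquad
p_m(x,y)=\frac{\oK_m(x,y)}{\sqrt{\mu(x)\mu(y)}}.
\]
We write $\QQ(f)=\int f\dd\QQ$, and $\|\cdot\|_\QQ$ for the norm of $L^2_\QQ$. The Dirichlet form is
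\[
\EE(f,g)=\QQ\bigl(g\,(f-\MM f)\bigr)
=\frac12\iint K(x,y)\bigl(f(x)-f(y)\bigr)\bigl(g(x)-g(y)\bigr)\dd\PP(x)\dd\PP(y),
\]
and $\EE(f)=\EE(f,f)$. The next proposition collects the standard facts that we need.

\begin{prop}\label{prop:basic}
Let $x,y\in\X$, $m\ge1$, $j\ge0$, and let $h$ be bounded and measurable.
\begin{enumerate}
\item[(i)] $\oK_m(x,y)=\langle\GG^{m-1}\ophi(x),\ophi(y)\rangle$ and $\GG\psi=\psi$. Moreover $\mu(x)\le\oK_m(x,x)\le1/\mu(x)$.
\item[(ii)] $p_{m+1}(x,\cdot)=\MM p_m(x,\cdot)$ and $\QQ(p_m(x,\cdot)h)=\MM^mh(x)$. The number $K_m(x,y)\in[0,1]$ is the cosine of the angle between $p_m(x,\cdot)$ and $p_m(y,\cdot)$ in $L^2_\QQ$.
\item[(iii)] $\EE(\MM^jh)\le\|h\|_\QQ^2/(2j+1)$ and $\|\MM^jh-\MM^{j+1}h\|_\QQ\le\|h\|_\QQ/(j+1)$.
\end{enumerate}
These statements remain true when $\PP$ is replaced by any probability distribution on $\X$.
\end{prop}

\begin{proof}
The operator $\MM$ is Markov and self-adjoint on $L^2_\QQ$, and $K$ is positive semi-definite, so the spectrum of $\MM$ lies in $[0,1]$. Since $(1-\lambda)\lambda^j\le1/(j+1)$ on $[0,1]$, this gives (iii). The identities in (ii) follow by induction, and they imply $\QQ(p_m(x,\cdot)p_m(y,\cdot))=p_{2m}(x,y)$.

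The first identity in (i) also follows by induction, and the second follows from $\langle\psi,\phi(z)\rangle=\mu(z)$. The operator $\GG$ has the same nonzero eigenvalues as the integral operator with kernel $\oK_1$, which is conjugate to $\MM$. Hence
\[
\langle\ophi(x),\psi\rangle^2/\|\psi\|^2\le\oK_m(x,x)\le\|\ophi(x)\|^2,
\]
and we conclude using $\|\psi\|\le1$.
\end{proof}

\subsection{The Clustering Effect}

For $T>0$, let $\mathcal C_T$ be the set of connected components of the graph on $\X$ in which $x$ and $y$ are adjacent when $\|x-y\|<T$. These components are relatively open, so they are compact and finite in number. Their mutual distances are at least $T$. We say that $T$ is \emph{regular} when all these distances are larger than $T$.

The number of components is nonincreasing in $T$ and drops immediately after each value that is not regular. Thus each half-line $[T_0,\infty)$ with $T_0>0$ contains only finitely many such values. The following limit was conjectured in \cite[Section 2.2]{Giulini}.

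\begin{prop}\label{prop:conj}
Let $T$ be regular and let $m=\lceil\exp(\beta T^2)\rceil$. Then, uniformly in $x,y\in\X$,
\[
\lim_{\beta\to\infty}K_m(x,y)=\sum_{\Gamma\in\mathcal C_T}\one_\Gamma(x)\one_\Gamma(y).
\]
\end{prop}

\noindent The proof is given in Section~\ref{pf:conj}.

\begin{rem}
Regularity cannot be omitted. Let $\PP$ be uniform on two points $x,y$ at distance $T$. The second eigenvalue of $\MM$ is $\lambda=(1-e^{-\beta T^2})/(1+e^{-\beta T^2})$, and $K_m(x,y)=(1-\lambda^{2m})/(1+\lambda^{2m})$ tends to $\tanh2$. On the other hand, if $\X$ has finitely many topological components, every $T$ smaller than their mutual distances is regular. This is the case of interest in \cite{Giulini}.
\end{rem}

\section{The Empirical Algorithm}\label{sec:emp}

\subsection{The Estimator}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $\PP$, and let $\PP_n$ be their empirical distribution. The empirical algorithm is the ideal one with $\PP_n$ in place of $\PP$. It computes
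\begin{gather*}
\widehat\mu(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad
\hK_1(x,y)=\frac{K(x,y)}{\sqrt{\widehat\mu(x)\widehat\mu(y)}},\\
\hK_{m+1}(x,y)=\frac1n\sum_{i=1}^n\hK_m(x,X_i)\hK_1(X_i,y),\qquad
H_m(x,y)=\frac{\hK_{2m}(x,y)}{\sqrt{\hK_{2m}(x,x)\hK_{2m}(y,y)}}.
\end{gather*}
These are the estimators of \cite[Section 3.1]{Giulini}. We define $\widehat\psi$, $\widehat\MM$, $\widehat\QQ$, $\widehat\EE$ and $\widehat p_m$ by the same substitution.

\subsection{Convergence Results}

For $0<a\le1/2$, let $\mathcal P(a)$ be the set of compactly supported distributions such that $\mu\ge a$ on the support. Every compactly supported distribution belongs to one of these classes. Put
\[
r=\sqrt{\log(1/a-1)},\qquad \tau=\inf\bigl\{T>0:\ \mathcal C_T=\{\X\}\bigr\}.
\]
The number $\tau$ is the width of the widest gap in $\X$. It is at most the diameter of $\X$, and it vanishes when $\X$ is connected. Our main result is the following.

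\begin{prop}\label{prop:upper}
There is a numerical constant $C$ with the following property. Let $0<a\le1/2$, $\PP\in\mathcal P(a)$, $0<\delta<1$ and $m\in\{1,2,\dots\}\cup\{\infty\}$. Assume that
\[
\Delta:=a^{-C}\exp\Bigl(r\min\bigl\{\sqrt{\log m},\ \tau\sqrt\beta\,\bigr\}\Bigr)\sqrt{\frac{\log(2/\delta)}n}\le1.
\]
Then, with probability at least $1-\delta$, simultaneously for all integers $1\le k\le m$,
\[
\|\hK_k-\oK_k\|_\infty\le\Delta\qquad\text{and}\qquad\|H_k-K_k\|_\infty\le\Delta.
\]
\end{prop}

\noindent The proof is given in Section~\ref{pf:upper}.

\begin{rem}
Since the bounds are simultaneous in $k$, they apply when the number of iterations is chosen from the data, as it is in \cite{Giulini}. The second bound concerns the kernel that is actually thresholded. It holds trivially when $\Delta>1$, because $H_k$ and $K_k$ take values in $[0,1]$.
\end{rem}

In the regime of Proposition~\ref{prop:conj}, a bound of order $m/\sqrt n$ requires $n\gg\exp(2\beta T^2)$. We can now replace $2T^2$ by any positive number and treat all values of $m$ at once.

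\begin{cor}\label{cor:beta}
Fix $\PP$ and $c>0$. Let $\beta\to\infty$ and $n\ge e^{c\beta}$. Then $\sup_{m\ge1}\|H_m-K_m\|_\infty\to0$ in probability. If $T$ is regular and $m=\lceil\exp(\beta T^2)\rceil$, then thresholding $H_m$ at a fixed level in $(0,1)$ gives exactly the partition $\mathcal C_T$, with probability tending to one.
\end{cor}

\begin{proof}
Let $B(x,s)$ denote the closed ball of center $x$ and radius $s$. For each $s>0$, compactness gives $\inf_{x\in\X}\PP(B(x,s))>0$. Since $\mu(x)\ge e^{-\beta s^2}\PP(B(x,s))$, the number $a=\min\{1/2,\inf_\X\mu\}$ satisfies
\begin{equation}\label{eq:subexp}
\log(1/a)=o(\beta).
\end{equation}
Hence $a^{-C}\exp(r\tau\sqrt\beta)=e^{o(\beta)}$. Apply Proposition~\ref{prop:upper} with $m=\infty$, and then Proposition~\ref{prop:conj}.
\end{proof}

\subsection{Optimality}

As long as $\exp(r\sqrt{\log m})$ is below a fixed power of $1/a$, Proposition~\ref{prop:upper} gives the parametric rate. For larger $m$, this factor is necessary for every estimator, even at a single pair of points.

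\begin{prop}\label{prop:lower}
There is a numerical constant $C$ with the following property. Let $0<a<1/2$, $\beta>0$, $n\ge1$, and let $m$ be an integer such that $\exp(r\sqrt{\log m})\ge a^{-C}$. There are two distributions in $\mathcal P(a)$ with the same three-point support, and two points $x,y$ of this support, such that every estimator $Z=Z(X_1,\dots,X_n)$ satisfies
\[
\mathbb P\biggl(|Z-\oK_m(x,y)|\ge a^C\min\Bigl\{1,\frac{\exp(r\sqrt{\log m})}{\sqrt n}\Bigr\}\biggr)\ge\frac14
\]
under at least one of them. The same statement holds with $K_m$ in place of $\oK_m$.
\end{prop}

\noindent The proof is given in Section~\ref{pf:lower}.

\begin{cor}
Fix $0<a<1/2$. For all $n\ge1$ and all $m\ge m_0(a)$,
\[
\inf_Z\sup_{\PP\in\mathcal P(a)}\mathbb E\|Z-K_m\|_\infty
\ \asymp\ \sup_{\PP\in\mathcal P(a)}\mathbb E\|H_m-K_m\|_\infty
\ \asymp\ \min\Bigl\{1,\frac{\exp(r\sqrt{\log m})}{\sqrt n}\Bigr\},
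\]
where $Z$ ranges over all estimators of the kernel and the implied constants depend only on $a$. For any sequence $(m_n)$, the kernel $K_{m_n}$ can be estimated consistently, uniformly over $\mathcal P(a)$, if and only if
\[
\log n-2\sqrt{\log(1/a-1)\,\log m_n}\longrightarrow+\infty.
\]
In that case $H_{m_n}$ is uniformly consistent.
\end{cor}

\begin{proof}
Integrate the deviation bound of Proposition~\ref{prop:upper} and use Proposition~\ref{prop:lower}. Along a subsequence where $m_n<m_0(a)$, the displayed condition holds and $H_{m_n}$ is consistent.
\end{proof}

\section{Proofs}\label{sec:proofs}

Except in Section~\ref{pf:conj}, we replace $x$ by $\sqrt\beta\,x$ and thereby assume that $\beta=1$. We write $u\lesssim v$ when $u\le a^{-C}v$ for a numerical constant $C$, and $O(v)$ for a quantity whose absolute value is $\lesssim v$. Since $a\le1/2$, this notation absorbs numerical factors. Put
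\[
\ell=\log(1/a),\qquad\rho=\sqrt{2\ell}.
\]
Then $r\le\sqrt\ell$, so $e^{c\rho^2}\lesssim1$ and $e^{cr\rho}\lesssim1$ for every numerical $c$. If $\PP\in\mathcal P(a)$ and $x\in\X$, then
\begin{equation}\label{eq:ball}
\PP(B(x,\rho))\ge\int_{B(x,\rho)}K(x,z)\dd\PP(z)\ge a-a^2\ge a/2.
\end{equation}

We start with two lemmas. The first compares the affinity between two points with its integral over a neighbourhood of one of them. This is where the constant $r$ arises.

\begin{lem}\label{lem:harnack}
Let $\PP\in\mathcal P(a)$. For all $x,y\in\X$,
\[
K(x,y)\lesssim e^{2r\|x-y\|}\int_{B(x,\rho)}K(z,y)\dd\PP(z).
\]
\end{lem}

\begin{proof}
Write $d=\|x-y\|$ and $B=B(x,\rho)$. Let $\pi$ be the probability distribution proportional to $\one_B(z)K(x,z)\dd\PP(z)$, and define $\sigma\ge0$ by
\[
e^{-\sigma^2}=\frac1{\PP(B)}\int_BK(x,z)\dd\PP(z).
\]
Then $\int e^{\|z-x\|^2}\dd\pi(z)=e^{\sigma^2}$, so $\int\|z-x\|^2\dd\pi(z)\le\sigma^2$ by Jensen's inequality. It follows that $\int\|z-y\|^2\dd\pi(z)\le(d+\sigma)^2$. Using $K\le1$, \eqref{eq:ball} and Jensen's inequality again,
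\[
\int_BK(z,y)\dd\PP(z)\ge\frac a2\int K(z,y)\dd\pi(z)\ge\frac a2\,K(x,y)\,e^{-2d\sigma-\sigma^2}.
\]
It remains to prove that $\sigma^2\le\ell$ and $d\sigma\le dr+4\ell+4$.

The $\PP$-average of $K(x,\cdot)$ over a ball centered at $x$ is a nonincreasing function of the radius. Comparing $B$ with the whole space gives $e^{-\sigma^2}\ge\mu(x)\ge a$, that is, $\sigma^2\le\ell$. This also settles the second inequality when $d\le4\sqrt\ell$.

Suppose that $d>4\sqrt\ell$. The open balls $U$ and $V$ of radius $d/2$ centered at $x$ and $y$ are disjoint, and $B\subset U$. Put $u=e^{-d^2/4}/a$, so that $u\le ae^{-d^2/8}\le1/2$. From $\mu(x),\mu(y)\ge a$ we get
\[
\int_UK(x,z)\dd\PP(z)\ge a(1-u),\qquad
\PP(U)\le1-\PP(V)\le1-a(1-u)\le(1-a)(1+u).
\]
Comparing the averages over $B$ and $U$ yields
\[
\sigma^2\le r^2+\log\frac{1+u}{1-u}\le r^2+3u.
\]
Therefore $d(\sigma-r)\le d\sqrt{3u}\le2de^{-d^2/16}\le4$.
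\end{proof}

The second lemma is a relative deviation bound for double sums. We use Bernstein's inequality in a separable Hilbert space, a consequence of \cite[Theorem 3.4]{Pinelis}: if $Y_j$ are independent and centered, $\|Y_j\|\le L$ and $\sum_j\mathbb E\|Y_j\|^2\le V$, then for every $s>0$,
\[
\mathbb P\Bigl(\bigl\|\textstyle\sum_jY_j\bigr\|>\sqrt{2Vs}+\tfrac23Ls\Bigr)\le2e^{-s}.
\]
Let $\Lambda\ge1$ and $t\ge1$ be such that $\eps=\sqrt{\Lambda t/n}\le1$. Suppose that a Hilbert-valued function $G$ satisfies $\|G\|\le\Lambda w$ and $\int\|G\|\dd\PP\le w$. Taking $L=2\Lambda w$ and $V=n\Lambda w^2$, we obtain, for $I\subset\{1,\dots,n\}$ and $u\ge1$,
\begin{equation}\label{eq:bern}
\mathbb P\biggl(\Bigl\|\frac1n\sum_{j\in I}\Bigl(G(X_j)-\int G\dd\PP\Bigr)\Bigr\|>3u\eps w\biggr)\le2e^{-ut}.
\end{equation}

\begin{lem}\label{lem:vstat}
Let $\Lambda,t,\eps$ be as above. Let $F$ be a measurable function from $\X^2$ to a separable Hilbert space. Suppose that a measurable function $b\ge0$ and a number $w>0$ satisfy, for all $x,y\in\X$,
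\[
\|F(x,y)\|\le\Lambda b(x),\quad\int\|F(x,z)\|\dd\PP(z)\le b(x),\quad b(x)\le\Lambda w,\quad\int b\dd\PP\le w.
\]
Then, with probability at least $1-5e^{-t}$,
\[
\Bigl\|\int F\dd\bigl(\PP_n^{\otimes2}-\PP^{\otimes2}\bigr)\Bigr\|\le33\,\eps w.
\]
\end{lem}

\begin{proof}
Put $G(x)=\int F(x,y)\dd\PP(y)$ and $Y_i=\int F(X_i,y)\dd(\PP_n-\PP)(y)$. The vector to be bounded is
\[
\int G\dd(\PP_n-\PP)+\frac1n\sum_{i=1}^nY_i.
\]
By \eqref{eq:bern}, with probability at least $1-4e^{-t}$, the first term has norm at most $3\eps w$ and $\int b\dd\PP_n\le4w$.

Write $Y_i=n^{-1}\sum_j(F(X_i,X_j)-G(X_i))$. The term $j=i$ contributes at most $2\Lambda b(X_i)/n\le2\eps b(X_i)$ in norm. Applying \eqref{eq:bern} to the other terms, conditionally on $X_i$, gives
\[
\mathbb P\bigl(\|Y_i\|>5u\eps b(X_i)\mid X_i\bigr)\le2e^{-ut},\qquad u\ge1.
\]
Integrating in $u$, we get $\mathbb E(\|Y_i\|-5\eps b(X_i))_+\le10\eps we^{-t}$. By Markov's inequality, with probability at least $1-e^{-t}$,
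\[
\frac1n\sum_{i=1}^n\|Y_i\|\le5\eps\int b\dd\PP_n+10\eps w.
\]
Adding these bounds proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{pf:upper}

We cut $\X$ into a small number of cells and control the interaction of each pair of cells in relative terms. From this we deduce a comparison of $\EE$ and $\widehat\EE$ on a fixed space of functions, which contains both the ideal and the empirical transition densities. Measuring sampling errors in energy norms is also the approach of \cite{Divol} to eigenvalues. The last step is a discrete form of the classical comparison of two semigroups through their Dirichlet forms (see for instance \cite[Section 5]{BR}), adapted to the fact that $\QQ\ne\widehat\QQ$.

\paragraph{The cells.}
Let $c_1,\dots,c_N$ be a maximal family of points of $\X$ with mutual distances larger than $2\rho$. Let $A_1,\dots,A_N$ be the associated Voronoi partition of $\X$, ties being broken by the index. Then $\X\cap B(c_i,\rho)\subset A_i\subset B(c_i,2\rho)$. By \eqref{eq:ball},
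\[
\PP(A_i)\ge a/2,\qquad N\le2/a.
\]
Put $A_i^+=\X\cap B(c_i,3\rho)$ and
\[
R=\min\bigl\{\sqrt{\log m},\ \tau+9\rho\bigr\}.
\]
Call a pair $(i,j)$ \emph{near} if $\|c_i-c_j\|\le R+4\rho$, and \emph{far} otherwise. Define weights $w_{ij}\in(0,1]$ by
\[
w_{ij}=\int_{A_i^+\times A_j^+}K\dd\PP^{\otimes2}\quad\text{for near pairs},\qquad
w_{ij}=e^{-R^2}\quad\text{for far pairs}.
\]

There is a number $\Lambda$ with $1\le\Lambda\lesssim e^{2rR}$ such that every measurable $F$ with $\|F\|\le\one_{A_i\times A_j}K$ satisfies the four inequalities of Lemma~\ref{lem:vstat} with $w=w_{ij}$. For a far pair, $K\le e^{-R^2}$ on $A_i\times A_j$, and we take $b=w_{ij}$. For a near pair we take
\[
b(x)=\one_{A_i}(x)\int_{A_j^+}K(x,z)\dd\PP(z).
\]
The two integral conditions are then immediate. Points of $A_i$ and $A_j^+$ are at distance at most $R+9\rho$. Thus, for $x\in A_i$, $y\in A_j$ and $z\in A_j^+$, Lemma~\ref{lem:harnack} applied around $y$ and around $x$ gives
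\[
K(x,y)\lesssim e^{2rR}\,b(x),\qquad K(x,z)\lesssim e^{2rR}\int_{A_i^+}K(z',z)\dd\PP(z').
\]
Integrating the second inequality over $z\in A_j^+$ gives $b(x)\lesssim e^{2rR}w_{ij}$, as required.

\paragraph{The good event.}
For $x\in A_i$, define the following vectors in Hilbert direct sums and tensor products of $\mathcal H$:
\begin{gather*}
\Phi_i(x)=e^{3\|x-c_i\|^2-12\rho^2}\,\phi\bigl(2(x-c_i)\bigr),\qquad
\Theta(x)=\bigoplus_{k\ge0}\Bigl(\frac a{2\mu(x)}\Bigr)^{k+1}\phi(x)^{\otimes k},\\
\Psi_i(x)=1\oplus\bigl(\Theta(x)\otimes\Phi_i(x)\bigr).
\end{gather*}
They do not depend on the sample. The first two have norm at most $1$, so $\Psi_{ij}(x,y)=\Psi_i(x)\oplus\Psi_j(y)$ has norm at most $2$ on $A_i\times A_j$. Let
\[
F_{ij}=\tfrac14\,\one_{A_i\times A_j}\,K\ \Psi_{ij}\otimes\Psi_{ij},\qquad
t=\log\frac{36}{a^2\delta},\qquad\eps=\sqrt{\Lambda t/n}.
\]
We have
\begin{equation}\label{eq:eps}
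\eps\lesssim\exp\bigl(r\min\{\sqrt{\log m},\tau\}\bigr)\sqrt{\log(2/\delta)/n}.
\end{equation}
Since $\Delta\le1$, by taking $C$ large in the statement we may assume that $\eps\le a^{C_1}$ for any prescribed numerical constant $C_1$.

By Lemma~\ref{lem:vstat} and \eqref{eq:bern}, outside an event of probability at most $(5N^2+2N+2)e^{-t}\le\delta$, we have for all $i,j$
\begin{equation}\label{eq:good}
\begin{gathered}
\Bigl\|\int F_{ij}\dd\bigl(\PP_n^{\otimes2}-\PP^{\otimes2}\bigr)\Bigr\|\le33\eps w_{ij},\\
|\PP_n(A_i)-\PP(A_i)|\le3\eps,\qquad\|\widehat\psi-\psi\|\le3\eps.
\end{gathered}
\end{equation}
From now on we assume \eqref{eq:good}, and the argument is deterministic. We may suppose that $3\eps\le a/4$. Then $\|\widehat\mu-\mu\|_\infty\le3\eps$, $\widehat\mu\ge a/2$ and $\PP_n(A_i)\ge a/4$.

\paragraph{Comparison of the forms.}
For a function $f$ on $\X$, let $\|f\|_i$ be the least norm of a vector $u$ such that $f=\langle u,\Psi_i(\cdot)\rangle$ on $A_i$, and let $\|f\|_i=\infty$ if there is no such vector. Note that $\|1\|_i\le1$. For $v\in\mathbb R^N$ put $W(v)=\sum_{i,j}w_{ij}(v_i-v_j)^2$, and define
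\[
\|f\|_*=\max_i\|f\|_i,\qquad
[f]^2=\inf_{v\in\mathbb R^N}\Bigl\{W(v)+\max_i\|f-v_i\|_i^2\Bigr\}.
\]
The choice $v=0$ shows that $[f]\le\|f\|_*$.

\begin{lem}\label{lem:forms}
If $\|f\|_*$ and $\|g\|_*$ are finite, then
\[
\bigl|(\widehat\QQ-\QQ)(fg)\bigr|\lesssim\eps\,\|f\|_*\|g\|_*,\qquad
\bigl|(\widehat\EE-\EE)(f,g)\bigr|\lesssim\eps\,[f]\,[g].
\]
\end{lem}

\begin{proof}
Let $U=\langle u,\Psi_{ij}\rangle$ and $U'=\langle u',\Psi_{ij}\rangle$ on $A_i\times A_j$. Pairing the integral in \eqref{eq:good} with $u\otimes u'$ gives
\begin{equation}\label{eq:pair}
\Bigl|\int_{A_i\times A_j}KUU'\dd\bigl(\PP_n^{\otimes2}-\PP^{\otimes2}\bigr)\Bigr|\le132\,\eps w_{ij}\|u\|\|u'\|.
\end{equation}
For the first claim, take $U(x,y)=f(x)$ and $U'(x,y)=g(x)$, and use $\sum_{i,j}w_{ij}\le N^2\lesssim1$.

For the second claim, fix $v\in\mathbb R^N$. On $A_i\times A_j$,
\[
f(x)-f(y)=(f(x)-v_i)+(v_i-v_j)-(f(y)-v_j)=\langle u_{ij},\Psi_{ij}(x,y)\rangle,
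\]
where $\|u_{ij}\|\le|v_i-v_j|+2\max_l\|f-v_l\|_l$. Hence
\[
\sum_{i,j}w_{ij}\|u_{ij}\|^2\lesssim W(v)+\max_l\|f-v_l\|_l^2.
\]
Do the same for $g$ with a vector $v'$. Sum \eqref{eq:pair} over $(i,j)$, apply the Cauchy--Schwarz inequality, and take the infimum over $v$ and $v'$.
\end{proof}

In the next two lemmas, $\nu$ is either $\PP$ or $\PP_n$, and an index $\nu$ marks the objects built from $\nu$. We use the convention $1/\infty=0$. Put
\[
q^\nu_{ij}=\int_{A_i\times A_j}K\dd\nu^{\otimes2},\qquad D_\nu(v)=\sum_{i,j}q^\nu_{ij}(v_i-v_j)^2.
\]

\begin{lem}\label{lem:coarse}
For all $v\in\mathbb R^N$, we have $W(v)\lesssim D_\nu(v)+m^{-1}\max_iv_i^2$.
\end{lem}

\begin{proof}
First let $\nu=\PP$. Since $N\lesssim1$, it suffices to bound each term of $W(v)$.

Write $i'\sim i$ when $A_{i'}$ meets $A_i^+$. Points of $A_i$ and $A_{i'}$ are then at distance at most $9\rho$. Thus $q^\PP_{ii'}\gtrsim1$, and $(v_i-v_{i'})^2\lesssim D_\PP(v)$. For a near pair it follows that
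\[
w_{ij}(v_i-v_j)^2\le3\sum_{i'\sim i,\ j'\sim j}q^\PP_{i'j'}\bigl((v_i-v_{i'})^2+(v_{i'}-v_{j'})^2+(v_{j'}-v_j)^2\bigr)\lesssim D_\PP(v).
\]

Consider now a far pair. If $R=\sqrt{\log m}$, its term is at most $4m^{-1}\max_iv_i^2$. Otherwise $R=\tau+9\rho$. Call two cells adjacent when they contain points at distance less than $\tau+\rho$. By the definition of $\tau$, any two cells are joined by a path of at most $N$ adjacent cells. Cells have diameter at most $4\rho$, so adjacent cells $A_l,A_{l'}$ satisfy $q^\PP_{ll'}\ge(a/2)^2e^{-R^2}$. The Cauchy--Schwarz inequality along the path gives $e^{-R^2}(v_i-v_j)^2\lesssim D_\PP(v)$.

Finally, \eqref{eq:pair} with $U=U'=1$ gives $D_\PP(v)\le D_{\PP_n}(v)+132\,\eps W(v)$. When $C_1$ is large enough, the last term can be absorbed in the left-hand side of the inequality just proved. This gives the case $\nu=\PP_n$.
\end{proof}

\begin{lem}\label{lem:smooth}
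Let $x\in\X$ and $f_j=p^\nu_j(x,\cdot)$. For all integers $1\le j\le m$,
\[
\|f_j\|_*\lesssim1,\qquad[f_j]\lesssim j^{-1/2},\qquad\|f_j-f_{j+1}\|_*\lesssim j^{-1}.
\]
\end{lem}

\begin{proof}
Since $\|\psi-\psi_\nu\|\le a/4$, the vector $\xi=\bigoplus_{k\ge0}(2/a)^{k+1}(\psi-\psi_\nu)^{\otimes k}$ has norm at most $4/a$, and
\[
\langle\xi,\Theta(y)\rangle=\sum_{k\ge0}\frac{(\mu(y)-\mu_\nu(y))^k}{\mu(y)^{k+1}}=\frac1{\mu_\nu(y)}.
\]
Expanding the squares shows that, for $y\in A_i$ and $z\in\X$,
\[
K(y,z)=e^{12\rho^2-\frac34\|z-c_i\|^2}\bigl\langle\phi\bigl((z-c_i)/2\bigr),\Phi_i(y)\bigr\rangle.
\]
Multiplying these identities, we obtain a continuous map $u_i$ such that
\begin{equation}\label{eq:repr}
\frac{K(y,z)}{\mu_\nu(y)}=\langle u_i(z),\Psi_i(y)\rangle,\qquad
\|u_i(z)\|^2\lesssim e^{-\frac32\|z-c_i\|^2}\lesssim\inf_{y'\in A_i}K(y',z).
\end{equation}
The last inequality follows from $\|y'-z\|^2\le3\|y'-c_i\|^2+\frac32\|z-c_i\|^2$.

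Let $h$ be bounded and measurable, and write $\|h\|$ for its norm in $L^2_{\QQ_\nu}$. Let $v_i$ be the $\nu$-average of $h$ on $A_i$, so that $|v_i|\lesssim\|h\|$. By Jensen's inequality,
\begin{equation}\label{eq:local}
\begin{aligned}
\int\inf_{y\in A_i}K(y,z)\,(h(z)-v_i)^2\dd\nu(z)
&\le\frac1{\nu(A_i)}\int\!\!\int_{A_i}K(y,z)(h(z)-h(y))^2\dd\nu(y)\dd\nu(z)\\
&\lesssim\EE_\nu(h).
\end{aligned}
\end{equation}
On $A_i$, the function $\MM_\nu h-v_i$ is represented by the vector $\int u_i(z)(h(z)-v_i)\dd\nu(z)$. Hence \eqref{eq:repr} and \eqref{eq:local} give $\|\MM_\nu h-v_i\|_i^2\lesssim\EE_\nu(h)$.

Put $\overline h=\sum_iv_i\one_{A_i}$. Since $K\gtrsim1$ on $A_i\times A_i$, inequality \eqref{eq:local} also gives $\|h-\overline h\|^2\lesssim\EE_\nu(h)$. Therefore
\[
D_\nu(v)=2\EE_\nu(\overline h)\le4\EE_\nu(h)+4\|h-\overline h\|^2\lesssim\EE_\nu(h).
\]
Together with Lemma~\ref{lem:coarse}, this proves the first of the inequalities
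\begin{equation}\label{eq:onestep}
[\MM_\nu h]^2\lesssim\EE_\nu(h)+m^{-1}\|h\|^2,\qquad\|\MM_\nu h\|_*\lesssim\|h\|.
\end{equation}
The second follows directly from \eqref{eq:repr}.

We have $\|f_1\|\le\|f_1\|_\infty\le4/a^2$, and \eqref{eq:repr} with $z=x$ gives $\|f_1\|_*\lesssim1$. For $j\ge2$, Proposition~\ref{prop:basic} gives
\[
\|f_{j-1}\|\lesssim1,\qquad\EE_\nu(f_{j-1})\lesssim\frac1{2j-3},\qquad\|f_{j-1}-f_j\|\lesssim\frac1{j-1}.
\]
Applying \eqref{eq:onestep} to $h=f_{j-1}$ and to $h=f_{j-1}-f_j$ proves the lemma for $2\le j\le m$. The case $j=1$ follows from $\|f_1\|_*\lesssim1$ and $\|f_2\|_*\lesssim1$.
\end{proof}

\paragraph{Conclusion.}
The bound on $\widehat\mu-\mu$ gives $\|\widehat p_1-p_1\|_\infty\lesssim\eps$. Fix $2\le k\le m$ and $x,y\in\X$. Put $f_j=p_j(x,\cdot)$, $g_j=\widehat p_j(y,\cdot)$ and
\[
s_j=\QQ(f_jg_{k-j}),\qquad\widehat s_j=\widehat\QQ(f_jg_{k-j}),\qquad1\le j\le k-1.
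\]
Lemmas~\ref{lem:forms} and~\ref{lem:smooth} show that $|\widehat s_j-s_j|\lesssim\eps$. Markov operators contract the uniform norm, so Proposition~\ref{prop:basic}(ii) gives
\[
\widehat s_1=\widehat\MM^{k-1}f_1(y)=\widehat p_k(x,y)+O(\eps),\qquad
s_{k-1}=\MM^{k-1}g_1(x)=p_k(x,y)+O(\eps).
\]

Let $1\le j\le k-2$ and $i=k-1-j$. Since $\EE(f_j,g_i)=\QQ((f_j-f_{j+1})g_i)$ and $\widehat\EE(f_j,g_i)=\widehat\QQ(f_j(g_i-g_{i+1}))$, we have the identities
\begin{align*}
s_{j+1}-s_j&=(\widehat\EE-\EE)(f_j,g_i)-(\widehat\QQ-\QQ)\bigl(f_j(g_i-g_{i+1})\bigr),\\
\widehat s_{j+1}-\widehat s_j&=(\widehat\EE-\EE)(f_j,g_i)-(\widehat\QQ-\QQ)\bigl((f_j-f_{j+1})g_i\bigr).
\end{align*}
By Lemmas~\ref{lem:forms} and~\ref{lem:smooth},
\[
|s_{j+1}-s_j|\lesssim\eps\Bigl(\frac1{\sqrt{ij}}+\frac1i\Bigr),\qquad
|\widehat s_{j+1}-\widehat s_j|\lesssim\eps\Bigl(\frac1{\sqrt{ij}}+\frac1j\Bigr).
\]
Let $J=\lfloor k/2\rfloor$. We pass from $\widehat s_1$ to $s_{k-1}$ along the sequence
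\[
\widehat s_1,\quad s_1,\dots,s_J,\quad\widehat s_J,\dots,\widehat s_{k-1},\quad s_{k-1}.
\]
The first increment bound is used only when $i\ge k/2$, and the second only when $j\ge k/3$. Thus
\[
|\widehat p_k(x,y)-p_k(x,y)|\lesssim\eps\biggl(1+\sum_{j=1}^{k-2}\Bigl(\frac1{\sqrt{j(k-1-j)}}+\frac1k\Bigr)\biggr)\lesssim\eps,
\]
because the sum is bounded by a numerical constant.

Since $p_k\le a^{-2}$ and $\|\widehat\mu-\mu\|_\infty\le3\eps$, we conclude that $\|\hK_k-\oK_k\|_\infty\lesssim\eps$ for all $k\le m$. Apply this result with $2m$ in place of $m$. This multiplies the right-hand side of \eqref{eq:eps} by at most $e^r\lesssim1$. As $\oK_{2k}(x,x)\ge a$ and $\eps\le a^{C_1}$, on the resulting event we also have $\|H_k-K_k\|_\infty\lesssim\eps$ for all $k\le m$. The proposition follows from \eqref{eq:eps}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}

We use Le Cam's two-point method \cite[Chapter 2]{Tsybakov}. Assume that $r\sqrt{\log m}\ge C_0\ell$, where $C_0\ge8$ is a numerical constant chosen at the end. The implied constants below do not depend on $C_0$. Put
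\[
\kappa=\frac{a^6}m,\qquad R=\sqrt{\log(1/\kappa)},\qquad\omega=e^{r^2-2rR},\qquad\eta=\tfrac12\min\bigl\{1,(n\omega)^{-1/2}\bigr\}.
\]
Since $R\ge\sqrt{\log m}$ and $r^2\le\ell$, we have $m\ge2$, $R\ge4r$, and
\begin{equation}\label{eq:omega}
\kappa\le e^{-(R-r)^2}\le\omega\le a^{2C_0-1},\qquad
\eta\gtrsim\min\Bigl\{1,\frac{\exp(r\sqrt{\log m})}{\sqrt n}\Bigr\}.
\end{equation}

Let $x_0,x_1,x_2$ be the points with coordinates $0,r,R$ on a line of $E$. Give them the masses $1-a-s$, $s$ and $a$. Let $\PP$ correspond to $s=\omega$ and $\PP'$ to $s=(1+\eta)\omega$, and mark with a prime the objects built from $\PP'$. Both distributions belong to $\mathcal P(a)$. Indeed the degree of $x_2$ is at least $a$, and the degrees of $x_0$ and $x_1$ are at least $(1-a)e^{-r^2}=a$.

The $\chi^2$ divergence of $\PP'$ from $\PP$ is at most $2\eta^2\omega$. The Kullback--Leibler divergence between the laws of the two samples is therefore at most $2n\eta^2\omega\le1/2$. By Pinsker's inequality, every test between them errs with probability at least $1/4$ under one of the two laws. In view of \eqref{eq:omega}, it suffices to show that
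\begin{equation}\label{eq:sep}
\oK'_m(x_0,x_2)-\oK_m(x_0,x_2)\gtrsim\eta,\qquad K'_m(x_0,x_2)-K_m(x_0,x_2)\gtrsim\eta.
\end{equation}

\paragraph{The spectral gaps.}
Let $1>\lambda_2\ge\lambda_3$ be the eigenvalues of $\MM$. Then
\[
\gamma:=1-\lambda_2=\min_{f\text{ nonconstant}}\frac{\EE(f)}{\mathcal V(f)},\qquad\mathcal V(f)=\min_{c\in\mathbb R}\QQ\bigl((f-c)^2\bigr).
\]
We have $\EE(f)=\sum_{i<j}q_{ij}(f(x_i)-f(x_j))^2$, with
\[
q_{01}=(1-a-\omega)e^{-2rR},\qquad q_{12}=a\kappa,\qquad q_{02}=(1-a-\omega)a\kappa.
\]
The smallest of these weights is $q_{02}$. Taking $c=f(x_0)$ gives $\gamma\ge q_{02}\gtrsim1/m$. Under either distribution, the indicator function of $x_2$ has energy at most $3a\kappa$, and its value of $\mathcal V$ is at least $a^2/2$. Hence
\[
\gamma,\gamma'\le6\kappa/a\le1/(4m).
\]

Since $q_{02}$ is the smallest weight, the term of $\EE(f)$ indexed by $02$ is at most twice the sum of the other two. The two edges at $x_1$ thus carry at least one third of the energy of any function. In passing from $\PP$ to $\PP'$, the mass of $x_1$ is multiplied by $1+\eta$, and that of $x_0$ by at least $1-4\eta\omega$. Consequently
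\[
\EE'(f)\ge(1-4\eta\omega)(1+\eta/3)\,\EE(f).
\]

Let $f$ be an eigenfunction of $\MM'$ for $\lambda_2'$, with $\QQ'(f^2)=1$. Then $\QQ'(f)=0$. By Proposition~\ref{prop:basic}, $|\MM'f(x)|\le p_2'(x,x)^{1/2}\le1/a$, so $\|f\|_\infty\le2/a$. The $\ell^1$ distance between $\QQ$ and $\QQ'$ is at most $4\eta\omega$, whence $\mathcal V(f)\ge1-64\eta\omega/a^2$. Using $\omega\le a^{15}$, we obtain
\[
\gamma'=\EE'(f)\ge(1-4\eta\omega)(1+\eta/3)(1-64\eta\omega/a^2)\,\gamma\ge(1+\eta/4)\gamma.
\]
For $k\in\{m,2m\}$ it follows that
\begin{equation}\label{eq:theta}
\theta_k:=\lambda_2^{k-1}-(\lambda_2')^{k-1}\ge(k-1)\Bigl(1-\frac1{4m}\Bigr)^{2m}\,\frac{\eta\gamma}4\gtrsim\eta.
\end{equation}

\paragraph{The spectral projectors.}
Consider $\GG$ and $\GG'$ on the three-dimensional span of the vectors $\phi(x_i)$. Their eigenvalues are those of $\MM$ and $\MM'$. Each of them is the sum of a positive operator of rank two and of the contribution of $x_1$. Hence $\lambda_3,\lambda_3'\le2\omega/a\le1/4$, while $\lambda_2,\lambda_2'\ge3/4$. From the definitions,
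\[
\|\GG'-\GG\|\lesssim\eta\omega,\qquad\|\ophi'(x_i)-\ophi(x_i)\|\lesssim\eta\omega,\qquad\|\psi'-\psi\|\le2\eta\omega.
\]

Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projectors of $\GG$. We claim that $\|\Pi_i'-\Pi_i\|\lesssim\eta\omega$ for each $i$. For $i=1$, this holds because $\Pi_1$ is the projector on $\psi$ and $\|\psi\|^2=\int\mu\dd\PP\ge a$. For $i=3$, a unit vector $u$ in the range of $\Pi_3'$ satisfies
\[
\|\Pi_3'-\Pi_3\|=\|u-\Pi_3u\|\le2\|(\GG-\lambda_3')u\|\le2\|\GG-\GG'\|.
\]
The case $i=2$ follows because the three projectors sum to the identity. Moreover, since $\lambda\mapsto\lambda^{k-1}$ is $1$-Lipschitz on $[0,1/4]$,
\[
|\lambda_3^{k-1}-(\lambda_3')^{k-1}|\le|\lambda_3-\lambda_3'|\le\|\GG-\GG'\|.
\]
Put $L(x,y)=\langle\Pi_2\ophi(x),\ophi(y)\rangle$. Proposition~\ref{prop:basic}(i) now gives, for $k\in\{m,2m\}$ and $x,y$ in the support,
\begin{equation}\label{eq:diff}
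\oK'_k(x,y)-\oK_k(x,y)=-\theta_kL(x,y)+O(\eta\omega).
\end{equation}

\paragraph{Conclusion.}
We have $L(x,x)\ge0$. To estimate $L(x_0,x_2)$, write
\[
\oK_2(x_0,x_2)=\frac{\sqrt{\mu(x_0)\mu(x_2)}}{\|\psi\|^2}+\lambda_2L(x_0,x_2)+\lambda_3\langle\Pi_3\ophi(x_0),\ophi(x_2)\rangle.
\]
By \eqref{eq:omega}, $K(x_0,z)K(z,x_2)\le\omega$ at each point $z$ of the support, so the left-hand side is at most $\omega/a^2$. On the right, the first term is at least $a$ and the last has absolute value at most $2\omega/a^2$. Hence $L(x_0,x_2)\le-a/2$.

For $C_0$ large enough, \eqref{eq:omega}, \eqref{eq:theta} and \eqref{eq:diff} give a numerical constant $C_2$, independent of $C_0$, such that
\[
\oK'_k(x_0,x_2)-\oK_k(x_0,x_2)\ge a^{C_2}\eta,\qquad
\oK'_k(x,x)\le(1+a^{-C_2}\eta\omega)\,\oK_k(x,x).
\]
With $k=m$ this is the first half of \eqref{eq:sep}.

For the second half, take $k=2m$. Write $K_m(x_0,x_2)=u/d$, where $u=\oK_{2m}(x_0,x_2)$ and $d$ is the geometric mean of the two diagonal values, and define $u'$ and $d'$ likewise. We have $d'\le1/a$, $0\le u/d\le1$ and $1-d/d'\le a^{-C_2}\eta\omega$. Therefore
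\[
\frac{u'}{d'}-\frac ud=\frac{u'-u}{d'}-\frac ud\Bigl(1-\frac d{d'}\Bigr)\ge a^{C_2+1}\eta-a^{-C_2}\eta\omega\gtrsim\eta,
\]
provided that $C_0$ is large enough. This proves \eqref{eq:sep}. \qed

\subsection{Proof of Proposition~\ref{prop:conj}}\label{pf:conj}

We show that the chain has time to mix in each component but not to leave it, as in the usual analysis of metastable chains. In this section $\PP$ and $T$ are fixed and $\beta$ varies. Let $a=\min\{1/2,\inf_\X\mu\}$, so that $1/a=e^{o(\beta)}$ by \eqref{eq:subexp}.

By regularity, there is $T_+>T$ such that distinct components are at distance at least $T_+$. There is also $T_-<T$ such that each component is connected by steps of length at most $T_-$. To see this, take a finite $T/2$-net of each component and join its points by finitely many paths with steps shorter than $T$.

Choose $s>0$ with $T_1=T_-+2s<T$. Partition each component into finitely many Borel cells of positive mass and diameter at most $s$, for instance the Voronoi cells of a maximal $s/2$-separated subset. If two cells $A,A'$, possibly equal, contain points at distance at most $T_-$, then for every bounded measurable $h$,
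\[
\int_{A\times A'}(h(y)-h(z))^2\dd\PP(y)\dd\PP(z)\le2e^{\beta T_1^2}\EE(h).
\]
This bounds the variance of $h$ in each cell and the difference between its averages on $A$ and $A'$. Such pairs of cells connect each component. Let $\Pi$ be the orthogonal projector of $L^2_\QQ$ on the functions that are constant on each component. Summing along paths of cells and using $\QQ\le\PP$, we get
\[
\|h-\Pi h\|_\QQ^2\le\sum_{\Gamma\in\mathcal C_T}\min_{c\in\mathbb R}\int_\Gamma(h-c)^2\dd\PP\le c_0\,e^{\beta T_1^2}\EE(h),
\]
where $c_0$ does not depend on $\beta$ or $h$.

Take $h=p_m(x,\cdot)$. Proposition~\ref{prop:basic} gives $\EE(h)\le p_2(x,x)/(2m-1)\le a^{-2}e^{-\beta T^2}$. Hence $\|h-\Pi h\|_\QQ\to0$, uniformly in $x$. Moreover,
\[
\Pi h=\sum_{\Gamma\in\mathcal C_T}\frac{\MM^m\one_\Gamma(x)}{\QQ(\Gamma)}\,\one_\Gamma.
\]
At each step the chain changes component with probability at most $e^{-\beta T_+^2}/a$. Thus
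\[
|\MM^m\one_\Gamma(x)-\one_\Gamma(x)|\le me^{-\beta T_+^2}/a,
\]
which is exponentially small in $\beta$, whereas $\QQ(\Gamma)\ge a\PP(\Gamma)=e^{-o(\beta)}$. Denoting by $\Gamma_x$ the component of $x$, we conclude that
\[
\sup_{x\in\X}\Bigl\|p_m(x,\cdot)-\frac{\one_{\Gamma_x}}{\QQ(\Gamma_x)}\Bigr\|_\QQ\longrightarrow0.
\]
The functions $\one_\Gamma/\QQ(\Gamma)$ are mutually orthogonal and have norm at least $1$. Since $K_m(x,y)$ is the cosine of the angle between $p_m(x,\cdot)$ and $p_m(y,\cdot)$, the proposition follows. \qed

\end{document}
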